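# A SAFEGUARDED LEVENBERG–MARQUARDT METHOD THAT SOLVES THE CONTROLLABLE QUADRATIC EIGENVALUE ASSIGNMENT PROBLEM FROM EVERY INITIAL GAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone Levenberg–Marquardt method of Anis, Abdelkader and Mostafa for quadratic eigenvalue assignment is studied for controllable systems with any number of inputs. No compactness, Lipschitz or rank hypothesis is imposed. With the original eigenvalue residual, the iterates converge whenever they all have simple spectra, and the rate is quadratic if the limit is a solution with distinct eigenvalues. That residual can have nonglobal local minimizers. It is therefore replaced by the residual of the characteristic polynomial, and a safeguard of arbitrarily small total displacement is added. The resulting method reaches an exact solution from every initial gain, either finitely or Q-quadratically, even when desired eigenvalues are repeated. An a priori bound on the computed gains is also obtained.

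2020 *Mathematics Subject Classification.* 93B55, 93B52, 90C30, 65K05.

*Key words and phrases.* quadratic eigenvalue assignment, Levenberg–Marquardt method, global convergence, Łojasiewicz inequality.

## 1. Introduction

The subject of this article is the second-order control system

$$M\ddot x(t)+D\dot x(t)+Nx(t)=Bu(t), \tag{1}$$

with $M,D,N\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$ and $M$ invertible; see [8, 19] for its role in vibration control. Put $\nu=2n$. Under the feedback $u=K_1\dot x+K_2x$, the closed loop has the first-order matrix $A_K=A+\hat BK$, where

$$A=\begin{bmatrix}0&I\\-M^{-1}N&-M^{-1}D\end{bmatrix},\qquad \hat B=\begin{bmatrix}0\\M^{-1}B\end{bmatrix},\qquad K=[K_2\ K_1]\in\mathbb R^{p\times\nu}. \tag{2}$$

Let $\hat\lambda=(\hat\lambda_1,\dots,\hat\lambda_\nu)$ be a self-conjugate list of desired eigenvalues. Write $\chi_K(s)=\det(sI-A_K)$ and $\hat\chi(s)=\prod_i(s-\hat\lambda_i)$. The quadratic eigenvalue assignment problem (QEAP) asks for a real $K$ with $\chi_K=\hat\chi$. For controllable systems, existence is classical [13, 21]. Direct algorithms and parametrizations of the solutions are available as well [4, 17, 20].

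Least-squares methods instead improve a given gain by minimizing $f=\frac12\|r\|^2$ for a suitable residual $r$. Anis, Abdelkader and Mostafa [3] use the *eigenvalue residual*

$$r^\lambda(K)=\big(\lambda_i(A_K)-\hat\lambda_i\big)_{i=1}^\nu . \tag{3}$$

Here the eigenvalues are numbered so that $\|r^\lambda(K)\|$ is least. We also consider the *coefficient residual*

$$r^\chi(K)=W\operatorname{coef}(\chi_K-\hat\chi)\in\mathbb R^\nu , \tag{4}$$

where $\operatorname{coef}$ lists the coefficients of $1,s,\dots,s^{\nu-1}$, and $W$ is any fixed invertible real matrix. Both residuals vanish exactly at the solutions of the QEAP.

The main result of [3], Theorems 3.1 and 4.2 there, concerns a nonmonotone Levenberg–Marquardt (LM) method for (3). It states that the gradients tend to zero, and that a sequence which is assumed to converge to a solution does so superlinearly or quadratically. The hypotheses include a compact level set, a Lipschitz residual and a uniformly positive definite Gauss–Newton matrix. The first and last of these fail when $p\ge2$ (Remark 1).

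Related trust-region methods for output feedback are due to Yang and Orsi [23]. They require distinct poles and do not guarantee convergence to a solution. A Gauss–Newton method for multilinear pole placement equations appears in [12]. In general LM theory, local convergence to nonisolated solutions follows from error bounds or Łojasiewicz inequalities [2, 11, 22]. Convergence of whole descent sequences is known once bounded trajectories or an accumulation point are available [1, 14], also for nonmonotone rules [15]. These results neither keep the iterates from escaping along the unbounded level sets of the QEAP nor exclude stationary points that are not solutions.

For controllable systems, this work proves the following.

- With the residual (3), every run of the method of [3] whose iterates have simple spectra converges. The gradients tend to zero if the limit has simple spectrum. The rate is quadratic if that limit is a solution, and this is guaranteed on an explicit unbounded set of initial gains (Theorems 3.1 and 4.1).
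- With the residual (4) and a safeguard, every run converges to an exact solution, for arbitrary desired eigenvalues. The run terminates or converges Q-quadratically. On bounded sets of initial gains the residual is at most $2^{-2^{k-\bar k}}$ for $k\ge\bar k$, with one constant $\bar k$ (Theorems 3.2 and 4.2).

By restriction to the reachable subspace, the second result extends to every solvable QEAP. To our knowledge it is the first guarantee of this kind for a least-squares method for multi-input eigenvalue assignment. The main tool is an estimate showing that any first-order motion of the spectrum is produced by a change of gain that grows at most linearly in $\|K\|$. It allows the Łojasiewicz inequality to be applied in the space of eigenvalues, where the level sets are compact.

Section 2 describes the algorithms. Sections 3 and 4 treat global and local convergence, and Section 5 contains examples that delimit the results.

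**Notations:** Gains carry the Frobenius norm, linear maps carry the operator norm, and $\mathbb C^\nu$ is regarded as a real Euclidean space. We put $\omega(K)=(1+\|K\|^2)^{1/2}$. The derivative of $r$ is $J$, its adjoint is $J^T$, and $g=J^Tr$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. The minimal polynomial of $A_K$ is $\psi_K$, and $m$ is the largest multiplicity in $\hat\lambda$. A subscript $k$ denotes evaluation at $K_k$. The positive constants $c,C$ may change from line to line. Arithmetic is exact.

### 1.1. Preliminaries

The following hypothesis is in force everywhere except in Corollary 4.1.

**Assumption 1.1.** *The pair $(A,\hat B)$ is controllable.*

Equivalently, the distance to uncontrollability $\delta_c$ is positive [10]. We set

$$\delta_c=\min_{s\in\mathbb C}\sigma_\nu([A-sI\ \ \hat B]),\qquad \Lambda=\sqrt\nu/\delta_c . \tag{5}$$

Two known facts about polynomials are needed. Part (a) combines the semialgebraic Sard theorem [5] with the Łojasiewicz gradient inequality [16] and a finite covering. Part (b) is the inequality of Bochnak and Łojasiewicz [6].

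**Lemma 1.1.** *Let $F$ be a real polynomial on a Euclidean space.*

(a) *The set $V$ consisting of $0$ and the critical values of $F$ is finite. For every compact set there are $c>0$ and $\theta\in[\frac34,1)$ such that $\|\nabla F(x)\|\ge c\operatorname{dist}(F(x),V)^\theta$ on that set.*

(b) *If $F(x^\circ)=0$, then $\|x-x^\circ\|\,\|\nabla F(x)\|\ge c|F(x)|$ near $x^\circ$ for some $c>0$.*

### 1.2. Derivatives of the residuals

For $\lambda\in\mathbb C^\nu$ define

$$R(\lambda)=W\operatorname{coef}\Big(\prod_i(s-\lambda_i)-\hat\chi\Big).$$

Thus $r^\chi(K)=R(\lambda)$ whenever $\lambda$ lists the eigenvalues of $A_K$. The next lemma rests on the rank-one eigenvalue shift of Brauer [7], which also underlies Varga's method [20].

**Lemma 1.2.** *Let $\lambda$ list the eigenvalues of $A_K$ with their multiplicities.*

(a) *Let $r=r^\chi$. For each $\xi\in\mathbb C^\nu$ there is a real $Z$ with $J(K)Z=\operatorname{Re}(R'(\lambda)\xi)$ and $\|Z\|\le\Lambda\omega(K)\|\xi\|$.*

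(b) *Let $r=r^\lambda$, let the spectrum be simple, and define the permutation $\pi$ by $\lambda_{\pi(i)}=\bar\lambda_i$. Then the range of $J(K)$ is*

$$\mathcal L_\pi=\{\xi\in\mathbb C^\nu:\ \xi_{\pi(i)}=\bar\xi_i\ \text{for all } i\},$$

*and every nonzero singular value of $J(K)$ is at least $1/(\Lambda\omega(K))$.*

*Proof.* Choose a unit vector $w_i$ with $w_i^*A_K=\lambda_iw_i^*$. The identity

$$w_i^*[A-\lambda_iI\ \ \hat B]=w_i^*\hat B\,[-K\ \ I]$$

gives $\delta_c\le\omega(K)\|w_i^*\hat B\|$. Hence $Z_i=\hat B^Tw_iw_i^*/\|w_i^*\hat B\|^2$ has norm at most $\omega(K)/\delta_c$. By the determinant formula for a rank-one update,

$$\chi_{K+tZ_i}(s)=\chi_K(s)\Big(1-\frac t{s-\lambda_i}\Big),\qquad t\in\mathbb C .$$

So the complex gain $K+tZ_i$ moves $\lambda_i$ to $\lambda_i+t$ and fixes the other eigenvalues. Put $\tilde Z=\sum_i\xi_iZ_i$, so that $\|\tilde Z\|\le\Lambda\omega(K)\|\xi\|$.

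In (a), extend $J(K)$ complex-linearly. Differentiation at $t=0$ gives $J(K)\tilde Z=R'(\lambda)\xi$. Since $J(K)$ is real, $Z=\operatorname{Re}\tilde Z$ has the required properties.

In (b), the eigenvalue vectors of nearby real gains stay in $\mathcal L_\pi$, so the range is contained in $\mathcal L_\pi$. Choose $w_{\pi(i)}=\bar w_i$. For $\xi\in\mathcal L_\pi$ the matrix $\tilde Z$ is then real. Simple eigenvalues are holomorphic in the gain, so $J(K)\tilde Z=\xi$. Both assertions follow. □

Recall that

$$\operatorname{adj}(sI-A_K)=\sum_{i=0}^{\nu-1}s^i\,a_i(A_K), \tag{6}$$

where $a_i$ is monic of degree $\nu-1-i$, with coefficients taken from $\chi_K$. For $u\in\mathbb R^p$ let

$$\mathcal C(K,u)=[\hat Bu,\ A_K\hat Bu,\ \dots,\ A_K^{\nu-1}\hat Bu].$$

The following facts are standard.

**Lemma 1.3.** *Let $r=r^\chi$. Then $\operatorname{rank}J(K)=\deg\psi_K$. Moreover,*

$$r(K+uy^T)=r(K)+T(K,u)\,y\qquad(y\in\mathbb R^\nu), \tag{7}$$

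*where $T(K,u)$ is continuous and is invertible exactly when $\mathcal C(K,u)$ is.*

*Proof.* The derivative of $\chi_K$ in the direction $Z$ is $-\operatorname{tr}(\operatorname{adj}(sI-A_K)\hat BZ)$. A vector $(v_i)$ therefore annihilates the range of $W^{-1}J(K)$ exactly when $\varphi(A_K)\hat B=0$, where $\varphi=\sum_i v_ia_i$. By controllability this means $\varphi(A_K)=0$. The multiples of $\psi_K$ of degree below $\nu$ form a space of dimension $\nu-\deg\psi_K$, which gives the rank.

The second statement follows from (6) and the identity $\chi_{K+uy^T}(s)=\chi_K(s)-y^T\operatorname{adj}(sI-A_K)\hat Bu$. □

## 2. Levenberg–Marquardt methods for the QEAP

The first algorithm is that of [3], with zero tolerance. Its reference values $\Gamma_k$ follow Zhang and Hager [24].

**Algorithm 2.1.** (Nonmonotone LM method)

Fix $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $\gamma_0,\delta\in(0,1)$, $\zeta_{\max}\in[0,1)$ and $\beta_0>\bar\mu>0$. Given $K_0$, put $\Gamma_0=f_0$ and $E_0=1$. For $k=0,1,\dots$, stop if $g_k=0$, and otherwise proceed as follows.

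1. With $\mu_k=\beta_k\|r_k\|$, solve $(J_k^TJ_k+\mu_kI)d_k=-g_k$. Put
$$P_k=-\langle g_k,d_k\rangle,\qquad pred_k=P_k-\tfrac12\|J_kd_k\|^2,\qquad \rho_k=\frac{\Gamma_k-f(K_k+d_k)}{pred_k}.$$
2. If $\rho_k\ge\eta_1$, take $\alpha_k=1$. Otherwise take the largest $\alpha_k\in\{1,\gamma_0,\gamma_0^2,\dots\}$ with
$$f(K_k+\alpha_kd_k)\le\Gamma_k-\delta\alpha_kP_k. \tag{8}$$
Put $K_{k+1}=K_k+\alpha_kd_k$.
3. Let $\beta_{k+1}$ be $\gamma_2\beta_k$ if $\rho_k\le\eta_1$, be $\max\{\gamma_1\beta_k,\bar\mu\}$ if $\rho_k\ge\eta_2$, and be $\beta_k$ otherwise.
4. Pick $\zeta_k\in[0,\zeta_{\max}]$. Put $E_{k+1}=\zeta_kE_k+1$ and $\Gamma_{k+1}=\Gamma_k-(\Gamma_k-f_{k+1})/E_{k+1}$.

In [3] the first damping parameter is $\mu_0=\beta_0$. This has no effect on our results for $r^\lambda$, whose proofs use the form of $\mu_k$ only for large $k$.

By Lemma 1.3, the Jacobian of $r^\chi$ loses rank exactly where $A_K$ is derogatory. The next procedure is designed to leave such points. Put $\ell=\nu(p-1)$. Let $U\subset\mathbb R^p$ consist of $\nu\ell+1$ unit vectors, any $p$ of which are independent. The normalized vectors $(1,t,\dots,t^{p-1})^T$, $t=0,\dots,\nu\ell$, are one choice.

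**Algorithm 2.2.** (Correction of $K$ with radius $\epsilon'$, for $r=r^\chi$)

Put $X_0=K$. For $j=0,\dots,\nu-1$:

1. For each $i=1,\dots,\nu$, mark the $\ell$ vectors $u\in U$ with the smallest values of $\sigma_i(\mathcal C(X_j,u))$, breaking ties arbitrarily. Choose a vector $u_j$ that has received no mark.
2. Let $y_j$ minimize $\|r(X_j+u_jy^T)\|$ over $\|y\|\le\epsilon'/\nu$, and put $Y_j=X_j+u_jy_j^T$.
3. Let $h_j$ minimize $\|h^T\mathcal C(X_j,u_j)\|$ over unit vectors $h$, and put $X_{j+1}=X_j+(\epsilon'/\nu)u_jh_j^T$.

Return a matrix $Y$ among $Y_0,\dots,Y_{\nu-1}$ with the least value of $f$.

By (7), Step 2 is a linear least-squares problem on a ball. Step 3 is a singular vector computation. The output satisfies $\|Y-K\|\le\epsilon'$.

**Algorithm 2.3.** (Safeguarded LM method, for $r=r^\chi$)

Initialize as in Algorithm 2.1. Fix $\epsilon\in(0,1]$ and $\tau_0>0$, and put $\epsilon'=\epsilon/2$ and $\tau=\tau_0$. For $k=0,1,\dots$, stop if $r_k=0$, and otherwise proceed as follows.

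1. If $\max\{\|g_k\|,\sigma_\nu(J_k)\}\le\tau$, *call* Algorithm 2.2 at $K_k$ with radius $\epsilon'$, and halve $\tau$.
2. If a call was made and its output satisfies $f(Y)=0$ or $f(Y)<f_k-\|g_k\|$, *accept* it. That is, put $K_{k+1}=Y$, $\Gamma_{k+1}=f(Y)$, $E_{k+1}=1$ and $\beta_{k+1}=\beta_k$, and halve $\epsilon'$.
3. In all other cases perform Steps 1–4 of Algorithm 2.1.

An iteration that performs Steps 1–4 of Algorithm 2.1 is called an *LM iteration*. The accepted corrections have total length at most $\epsilon$. For Algorithm 2.1 we put $\epsilon=0$. The limit of a finite run means its last iterate.

**Lemma 2.1.** *At an LM iteration, with the index omitted, $P=\|Jd\|^2+\mu\|d\|^2$ and*

$$\min_Z\{\|r+JZ\|^2+\mu\|Z\|^2\}=\|r\|^2-P, \tag{9}$$

$$\|r\|\,\|d\|^2\le P/\beta,\qquad \|d\|^2\le\|r\|/\beta,\qquad \|d\|^4\le P/\beta^2 . \tag{10}$$

*Let $r^\parallel$ be the projection of $r$ onto the range of $J$. If the nonzero singular values of $J$ are at least $\sigma>0$, then*

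$$\|d\|\le\frac{2P}{\sigma(\frac12\|r^\parallel\|^2+P)^{1/2}},\qquad \|d\|\le\frac{\|r^\parallel\|}\sigma,\qquad \|r^\parallel+Jd\|\le\frac{\mu\|r^\parallel\|}{\sigma^2}. \tag{11}$$

*Proof.* The two identities follow from the equation for $d$. They give $\beta\|r\|\|d\|^2\le P\le\|r\|^2$, and hence (10).

The singular value decomposition yields the last inequality in (11), together with

$$\frac{\sigma^2}{\sigma^2+\mu}\|r^\parallel\|^2\le P\le\|r^\parallel\|^2,\qquad (\sigma^2+\mu)\|d\|^2\le P .$$

Multiplying the two lower bounds for $P$ gives $\sigma\|r^\parallel\|\|d\|\le P$. Combined with $P\le\|r^\parallel\|^2$, this gives the other two inequalities. □

The next lemma belongs to the theory of invariant factors under rank-one perturbations [18]. Its repeated use below is a spectrum-preserving analogue of Heymann's construction [13].

**Lemma 2.2.** *Let $G\in\mathbb R^{\nu\times\nu}$ have minimal polynomial $\psi$ of degree $q$. Suppose that $b,Gb,\dots,G^{q-1}b$ are independent and that $h\ne0$ is orthogonal to them. Then $G+bh^T$ has the characteristic polynomial of $G$ and a minimal polynomial of degree greater than $q$.*

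*Proof.* Put $\Phi(s)=(sI-G)^{-1}$. Since $h^T\Phi b=0$, the characteristic polynomial is unchanged and

$$(sI-G-bh^T)^{-1}=\Phi+\Phi b\,h^T\Phi .$$

The two matrices agree on the invariant subspace spanned by the $G^ib$, so $\psi$ divides the new minimal polynomial. If the two were equal, $(\psi\Phi b)(h^T\Phi)$ would be a polynomial matrix.

Now $\psi(s)\Phi(s)b$ is a polynomial combination of $b,\dots,G^{q-1}b$ whose last coefficient is $1$. It therefore has no zero in $\mathbb C$. On the other hand, $h^T\Phi$ is a nonzero rational function vanishing at infinity, so it has a pole. The product has a pole too, which is a contradiction. □

**Lemma 2.3.** *For each compact set $\Omega$ of gains and each $\epsilon'>0$ there is $c>0$ such that every output of Algorithm 2.2 at $K\in\Omega$ satisfies*

$$\|r(Y)\|\le\max\{0,\|r(K)\|-c\}. \tag{12}$$

*Proof.* Call $u$ *deficient at $X$* if $\operatorname{rank}\mathcal C(X,u)<\deg\psi_X$. In that case $(\psi_X/\varphi)(A_X)\hat Bu=0$ for some real irreducible factor $\varphi$ of $\psi_X$. By controllability, each such equation defines a proper subspace of $\mathbb R^p$. This subspace contains at most $p-1$ elements of $U$, and there are at most $\nu$ factors. So at most $\ell$ elements of $U$ are deficient at any $X$.

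Suppose the lemma is false. Then there are executions of Algorithm 2.2, indexed by $l\in\mathbb N$ and starting in $\Omega$, that violate (12) with $c=1/l$. Pass to a subsequence along which all marks and all $u_j$ are constant, $h_j\to h_j^\infty$ and $X_j\to X_j^\infty$.

We claim that $u_j$ is not deficient at $X_j^\infty$. Put $q=\deg\psi_{X_j^\infty}$. The $\ell$ vectors $u$ marked for the index $q$ satisfy

$$\sigma_q(\mathcal C(X_j^\infty,u))\le\sigma_q(\mathcal C(X_j^\infty,u_j)).$$

If $u_j$ were deficient, the right side would vanish, and there would be $\ell+1$ deficient vectors. This proves the claim.

If $q<\nu$, then $\mathcal C(X_j^\infty,u_j)$ is singular, so $h_j^\infty$ is orthogonal to its columns. By Lemma 2.2, passing from $X_j^\infty$ to $X_{j+1}^\infty$ preserves the characteristic polynomial and raises the degree of the minimal polynomial. Consequently there is $j\le\nu-1$ for which $r(X_j^\infty)=r(X_0^\infty)$ and $\mathcal C(X_j^\infty,u_j)$ is invertible.

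For this $j$ and large $l$, the matrices $T(X_j,u_j)^{-1}$ are bounded. Take $y$ in (7) to be a suitable multiple of $-T(X_j,u_j)^{-1}r(X_j)$. This shows that

$$\|r(Y)\|\le\|r(Y_j)\|\le\max\{0,\|r(X_j)\|-c'\}$$

with $c'>0$ independent of $l$. Since $\|r(X_j)\|-\|r(X_0)\|\to0$, the choice of the executions is contradicted. □

Put $\Gamma_{-1}=\Gamma_0$, $\Delta_k=\Gamma_k-\Gamma_{k+1}$ and $\bar E=1/(1-\zeta_{\max})$.

**Lemma 2.4.** *For $r^\chi$, Algorithms 2.1 and 2.3 are well defined. For $r^\lambda$, Algorithm 2.1 is well defined as long as its iterates have simple spectra. In all these cases $\Delta_k\ge0$ and*

$$0\le\Gamma_k-f_k\le\bar E\Delta_{k-1},\qquad \Delta_k\ge c_0\alpha_kP_k\ \text{ at LM iterations}, \tag{13}$$

*where $c_0=\min\{\eta_1/2,\delta\}/\bar E$. In particular, $f_k\le\Gamma_k\le f_0$.*

*Proof.* Suppose that $g_k=0\ne r_k$ in Algorithm 2.3. Then $\sigma_\nu(J_k)=0$, so a call is made, and it is accepted by Lemma 2.3. Thus $P_k>0$ at all LM iterations.

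We argue by induction on $k$. Near $K_k$, the function $f$ is bounded above by a smooth function with value $f_k\le\Gamma_k$ and gradient $g_k$ at $K_k$. So (8) holds for small step lengths. Since $pred_k\ge P_k/2$, either branch of Step 2 gives

$$\Gamma_k-f_{k+1}\ge\min\{\eta_1/2,\delta\}\alpha_kP_k .$$

Now use $1\le E_{k+1}\le\bar E$ and $\Gamma_{k+1}-f_{k+1}=(E_{k+1}-1)\Delta_k$. At an accepted correction, $\Gamma_{k+1}=f_{k+1}\le f_k\le\Gamma_k$. □

## 3. Global convergence

Given a finite nonempty set $V\subset\mathbb R$, write $e(t)=\operatorname{dist}(t,V)$. The first lemma is a length formula in the spirit of [1, 14]. The weight $\omega_k$ in its hypothesis removes the need to assume boundedness.

**Lemma 3.1.** *Let $\theta\in(0,1)$, and suppose that every LM iteration of a run satisfies*

$$\|d_k\|\le C_0\,\omega_k\,\frac{P_k}{(e(f_k)+P_k)^\theta}. \tag{14}$$

*Then*

$$\sum_k\|K_{k+1}-K_k\|\le(\omega_0+\epsilon)\big(\exp(Cf_0^{1-\theta})-1\big)+\epsilon,$$

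*where $C$ depends only on $C_0$, $\theta$, $|V|$ and the parameters of Algorithm 2.1.*

*Proof.* At an LM iteration put $b_k=\|K_{k+1}-K_k\|/\omega_k$, and consider the interval $I_k=[\Gamma_{k+1},\Gamma_{k-1}]$. Its length is $|I_k|=\Delta_{k-1}+\Delta_k$. The function $\phi(t)=t(e(f_k)+t)^{-\theta}$ is increasing, and $\phi(t)/t$ is decreasing. Hence (13) and (14) give

$$b_k\le C_0\alpha_k\phi(P_k)\le C_0\phi(\alpha_kP_k)\le (C_0/c_0)\,\phi(|I_k|).$$

For $t\in I_k$, (13) gives $|t-f_k|\le(1+\bar E)|I_k|$. Thus $e(t)\le(1+\bar E)(e(f_k)+|I_k|)$ on $I_k$, and so

$$b_k\le C\int_{I_k}e(t)^{-\theta}\,dt .$$

Almost every $t\in[0,f_0]$ lies in at most two of the intervals $I_k$. Therefore

$$S:=\sum b_k\le2C\sum_{v\in V}\int_0^{f_0}|t-v|^{-\theta}dt\le Cf_0^{1-\theta}.$$

Let $z_k=\omega_0+\sum_{j<k}\|K_{j+1}-K_j\|$. Since $\omega$ is $1$-Lipschitz, $\omega_k\le z_k$. An LM iteration multiplies $z_k$ by at most $1+b_k$, and the accepted corrections add at most $\epsilon$ altogether. Hence $z_k\le(\omega_0+\epsilon)\exp S$. □

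The next lemma is the central estimate. It holds at all gains in a level set, however large, and also at multiple eigenvalues. Comparing a model step with a nearby, nearly stationary point is an idea from [9]. Here the comparison is made in the space of eigenvalues.

**Lemma 3.2.** *Let $r=r^\chi$ and $\bar f>0$. There are $V$, $\theta$ and $C_0$ such that (14) holds at every LM iteration with $f_k\le\bar f$. If $\bar f$ is small enough, one may take $V=\{0\}$ and $\theta=1-\frac1{2m}$.*

*Proof.* The function $F=\frac12\|R\|^2$ is a real polynomial on $\mathbb C^\nu$. The set $\mathcal S=\{F\le\bar f\}$ is compact, because monic polynomials with bounded coefficients have bounded roots. Lemma 1.1(a) provides $V\ni0$ and $\theta\in[\frac34,1)$ with

$$\|\nabla F\|\ge c\,e(F)^\theta\quad\text{on }\mathcal S . \tag{15}$$

We show that (15) implies (14). Omit the index $k$, write $e=e(f)$, and let $\lambda$ list the eigenvalues of $A_K$. Choose $L$ such that

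$$\|R(x')-R(x)-R'(x)(x'-x)\|\le L\|x'-x\|^2\qquad(x,x'\in\mathcal S).$$

Put $a=(1+L)^2+\beta\Lambda^2\omega^2$. Let $\lambda'$ minimize $F(x)+a\|r\|\|x-\lambda\|^2$ over $\mathbb C^\nu$, and put $t=\|\lambda'-\lambda\|$. Then

$$F(\lambda')+a\|r\|t^2\le f,\qquad \|\nabla F(\lambda')\|=2a\|r\|t .$$

In particular $\lambda'\in\mathcal S$ and $t^2\le\|r\|$. We claim that

$$F(\lambda')+\tfrac12a\|r\|t^2\le f-\frac{c\,e^{2\theta}}{a\|r\|}. \tag{16}$$

Suppose first that $F(\lambda')\le f-e/2$. Averaging this with $F(\lambda')+a\|r\|t^2\le f$ bounds the left side of (16) by $f-e/4$. This suffices, since $a\ge1$, and since $e\le f\le\bar f$ and $2\theta-1\ge\frac12$ give $e^{2\theta}\le Ce\|r\|$.

Otherwise $e(F(\lambda'))\ge e/2$, and (15) gives $a\|r\|t\ge c\,e^\theta$. The left side of (16) is at most $f-\frac12a\|r\|t^2$, so (16) holds in this case too.

Take $Z$ from Lemma 1.2(a) with $\xi=\lambda'-\lambda$. Since $R(\lambda)=r$ is real,

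$$\|r+JZ\|\le\|R(\lambda)+R'(\lambda)\xi\|\le\|R(\lambda')\|+Lt^2 .$$

Using (9), $\|R(\lambda')\|\le\|r\|$ and $t^2\le\|r\|$, we obtain

$$2f-P\le2F(\lambda')+(2L+L^2+\beta\Lambda^2\omega^2)\|r\|t^2\le2F(\lambda')+a\|r\|t^2 .$$

Since $\beta\ge\bar\mu$ and $\omega\ge1$, we have $a\le C\beta\omega^2$. So (16) yields $P\ge c\,e^{2\theta}/(\mu\omega^2)$. Multiplying by $P\ge\mu\|d\|^2$ and taking square roots gives

$$e^\theta\|d\|\le C\omega P .$$

Also, (10) gives $P^\theta\|d\|\le CP^{\theta+1/4}\le CP$, because $\theta\ge\frac34$ and $P\le2\bar f$. Adding the two estimates proves (14).

Now let $\bar f$ be small. Then $\mathcal S$ lies in small neighborhoods of the finitely many rearrangements $\lambda^\circ$ of $\hat\lambda$. In such a neighborhood,

$$|\lambda_i-\lambda_i^\circ|^m\le C|\hat\chi(\lambda_i)|\le C\|R(\lambda)\|,$$

since $\lambda_i$ is a root of $\prod_j(s-\lambda_j)$. Thus $\|\lambda-\lambda^\circ\|\le CF(\lambda)^{1/(2m)}$. Lemma 1.1(b) now gives (15) with $V=\{0\}$ and $\theta=1-\frac1{2m}$. If $m\ge2$, then $\theta\ge\frac34$ and the preceding argument applies.

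If $m=1$, then $\det R'(\lambda^\circ)$ is a nonzero multiple of a nonzero Vandermonde determinant. So $R'(\lambda)^{-1}$ is bounded on $\mathcal S$. Lemma 1.2(a) shows that $J$ is surjective with $\sigma_\nu(J)\ge c/\omega$. The first inequality of (11) is then (14) with $V=\{0\}$ and $\theta=\frac12$. □

**Lemma 3.3.** *Let $r=r^\chi$ and $\bar f>0$. There is $C$, independent of $K_0$, $\epsilon$ and $\tau_0$, such that every run of Algorithm 2.1 or 2.3 with $f_0\le\bar f$ satisfies*

$$\sum_k\|K_{k+1}-K_k\|\le C\,\omega(K_0)\,\|r(K_0)\|^{1/m}+\epsilon . \tag{17}$$

*Proof.* Fix $\bar f_1$ small enough for the last statement of Lemma 3.2. For $f_0\le\bar f_1$, Lemma 3.1 gives (17), since $\epsilon\le\omega_0$ and $1-\theta=\frac1{2m}$. For $\bar f_1<f_0\le\bar f$, the same lemmas bound the length by $C\omega_0+\epsilon$. This is again (17) after $C$ is enlarged. □

Call a closed set $\Omega$ of gains *regular* if there are $L,\varrho_0>0$ such that

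$$\|J(K)\|\le L,\qquad \|r(K+Z)\|\le\|r(K)+J(K)Z\|+L\|Z\|^2\qquad(K\in\Omega,\ \|Z\|\le\varrho_0). \tag{18}$$

For $r^\chi$, every compact set is regular. For $r^\lambda$, a small closed ball around a gain with simple spectrum is regular. Indeed, near such a gain $r^\lambda$ is the shortest of finitely many analytic branches, and $J(K)$ is the derivative of the branch selected at $K$.

**Lemma 3.4.** *Suppose that $K_k$ lies in a regular set for $k\ge k_0$. Then there are $\bar\beta,c>0$ such that $\beta_k\le\bar\beta$ for $k\ge k_0$, and $\Delta_k\ge c\|g_k\|^2$ at all LM iterations with $k\ge k_0$. These constants depend only on $L$, $\varrho_0$, the parameters, and upper bounds for $f_0$ and $\beta_{k_0}$.*

*Proof.* Let $0<\alpha\le1$ and $\alpha\|d_k\|\le\varrho_0$. Since $\|r_k+\alpha J_kd_k\|\le\|r_k\|$, (18) and (10) give

$$f(K_k+\alpha d_k)\le f_k-\alpha P_k+\tfrac12\alpha^2\|J_kd_k\|^2+C\alpha^2P_k/\beta_k . \tag{19}$$

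By (10), $\|d_k\|^2\le\|r_0\|/\beta_k$. So when $\beta_k$ exceeds a certain constant, $\alpha=1$ is allowed in (19), and $\rho_k\ge1-2C/\beta_k\ge\eta_2$. Then $\beta_{k+1}\le\beta_k$. This bounds $\beta_k$.

As $\beta_k\ge\bar\mu$ and $\|J_kd_k\|^2\le P_k$, (19) also gives (8) for all step lengths below a positive constant. Hence $\alpha_k$ is bounded away from zero. Finally, $P_k\ge\|g_k\|^2/(L^2+\bar\beta\|r_0\|)$, and (13) completes the proof. □

**Lemma 3.5.** *For each $\bar\omega$ there is an integer $\bar\imath$ such that no run of Algorithm 2.3 with $\omega(K_0)\le\bar\omega$ makes more than $\bar\imath$ calls.*

*Proof.* By Lemma 3.3, all these runs stay in one compact ball $\Omega$. Apply Lemma 1.1(a) to the polynomial $f$ on $\Omega$. Since $\theta<1$, this gives a finite set $V$ and $\bar\tau>0$ such that

$$e(f(K))\le\tfrac12\|g(K)\|\quad\text{whenever }K\in\Omega,\ \|g(K)\|\le\bar\tau .$$

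Number the calls $i=0,1,\dots$. Call $i$ is made with $\|g_k\|\le\tau_i:=2^{-i}\tau_0$ and with a radius $2^{-j-1}\epsilon$, where $j\le i$. By Lemma 2.3 there is $\kappa_i>0$ such that every correction of a gain $K\in\Omega$ with one of these $i+1$ radii satisfies $f(Y)=0$ or $f(Y)\le f(K)-\kappa_i$.

Choose $i_0$ with $\tau_{i_0}\le\bar\tau$, and recursively choose $i_{l+1}>i_l$ with $\tau_{i_{l+1}-1}<\kappa_{i_l}$. These numbers do not depend on the run. The calls $i_l,\dots,i_{l+1}-1$ form *block* $l$.

Suppose that call $i_{l+1}$ takes place, and write $\kappa=\kappa_{i_l}$. Some call of block $l$ is accepted. Indeed, if all but the last are rejected, then the last has the radius of call $i_l$ and has $\|g_k\|<\kappa$, so it is accepted.

Let the first accepted call of the block occur at iteration $k$, and let $v_l\in V$ be nearest to $f_k$. The run continues, so $f(Y)\ne0$. Hence

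$$\Gamma_{k+1}=f(Y)\le f_k-\max\{\kappa,\|g_k\|\}\le v_l+\tfrac12\|g_k\|-\tfrac12(\kappa+\|g_k\|)=v_l-\tfrac12\kappa .$$

All later values of $f$ are therefore at most $v_l-\kappa/2$. At a call of a later block, however, $e(f)<\kappa/2$. So $v_l$ is not nearest to $f$ at any such call. Thus $v_0,v_1,\dots$ are distinct, and call $i_{|V|+1}$ never takes place. □

The first global theorem concerns the method and the objective of [3].

**Theorem 3.1.** *Let Assumption 1.1 hold. Apply Algorithm 2.1 to $r^\lambda$ from any $K_0$, and suppose that all iterates have simple spectra. Then*

$$\sum_k\|K_{k+1}-K_k\|\le\omega(K_0)\big(\exp(C\|r_0\|)-1\big),$$

*where $C$ depends only on $\nu$, $\delta_c$ and the parameters. In particular, $K_k$ converges to a gain $K_*$. If $A_{K_*}$ has simple spectrum, then $g_k\to0$.*

*Proof.* For an involution $\pi$ put $v_\pi=\frac12\operatorname{dist}(\hat\lambda,\mathcal L_\pi)^2$, and let $V$ be the set of these numbers. Then $|V|\le\nu!$. By Lemma 1.2(b), the range of $J_k$ is a space $\mathcal L_{\pi_k}$ that contains the eigenvalue vector of $A_{K_k}$. Hence

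$$f_k=\tfrac12\|r_k^\parallel\|^2+v_{\pi_k},\qquad e(f_k)\le\tfrac12\|r_k^\parallel\|^2 . \tag{20}$$

The first inequality of (11), with $\sigma=1/(\Lambda\omega_k)$, now gives (14) with $C_0=2\Lambda$ and $\theta=\frac12$. Lemma 3.1 proves the length bound.

If $A_{K_*}$ has simple spectrum, the iterates eventually lie in a regular ball. Lemma 3.4 and $\sum_k\Delta_k\le f_0$ give $g_k\to0$. □

**Remark 1.** Assumption 1.1 is weaker than the compactness of a level set assumed in [3]. Without controllability, the spectrum is constant along every line $K+tuh^T$ with $h$ orthogonal to the reachable subspace.

For $p\ge2$ that compactness always fails. Take a real $2\times\nu$ matrix $Q$ of rank two with $QA_K=GQ$. Adding $XQ$ to $K$ replaces $G$ by $G+Q\hat BX$ and fixes the remaining eigenvalues. If $Q\hat B$ has rank two, this reaches all $2\times2$ matrices, including an unbounded set with the spectrum of $G$. Otherwise $Q\hat BX=0$ has nonzero solutions. In both cases the gains with the spectrum of $A_K$ form an unbounded set. Also, $J^TJ$ is singular for $p\ge2$, since it has order $p\nu$ and rank at most $\nu$.

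The length bound in Theorem 3.1 holds for any numbering of the eigenvalues under which the run is defined. The conclusion $g_k\to0$ also holds for any numbering that is continuous near $K_*$.

The second global theorem needs no hypothesis on the iterates or on the desired eigenvalues.

**Theorem 3.2.** *Let Assumption 1.1 hold, let $r=r^\chi$, and let $K_0$ and the self-conjugate list $\hat\lambda$ be arbitrary. The iterates of Algorithms 2.1 and 2.3 satisfy (17) and converge to a gain $K_*$. Moreover:*

(a) *For Algorithm 2.1, $K_*$ is stationary, and it solves the QEAP if $A_{K_*}$ is nonderogatory.*

(b) *For Algorithm 2.3, $K_*$ always solves the QEAP.*

*Proof.* Lemma 3.3 gives (17) and convergence. For a finite run, the stopping test gives $g(K_*)=0$ in (a) and $r(K_*)=0$ in (b). In an infinite run, all late iterations are LM iterations by Lemma 3.5, and Lemma 3.4 gives $g_k\to0$.

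In (a), if $A_{K_*}$ is nonderogatory, then $J(K_*)$ is surjective by Lemma 1.3. So $g(K_*)=0$ forces $r(K_*)=0$.

In (b), $\tau$ is eventually constant and no further call is made. Since $g_k\to0$, it follows that $\sigma_\nu(J_k)>\tau$ for large $k$. Hence $\|r_k\|\le\|g_k\|/\tau\to0$. □

## 4. Local convergence

The one-step estimate below is of the type used in [11, 22].

**Lemma 4.1.** *Let $\Omega$ be regular and let $\sigma,\bar\beta>0$. There are $C_1\ge1$ and $0<\varrho\le1/(2C_1)$ with the following property. Suppose that at an LM iteration $K_k\in\Omega$, $\beta_k\le\bar\beta$, $\|r_k\|\le\varrho$, $r_k$ lies in the range of $J_k$, and the nonzero singular values of $J_k$ are at least $\sigma$. Then*

$$\alpha_k=1,\qquad \|r_{k+1}\|\le C_1\|r_k\|^2 .$$

*If these hypotheses hold for all large $k$, then $K_k$ converges Q-quadratically to a solution.*

*Proof.* By (11), $\|d_k\|\le\|r_k\|/\sigma$, which is at most $\varrho_0$ when $\varrho$ is small. Then (11) and (18) give

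$$\|r(K_k+d_k)\|\le C_1\|r_k\|^2,\qquad C_1=\max\{1,(\bar\beta+L)/\sigma^2\}.$$

Since $pred_k\le f_k\le\Gamma_k$, we have $\rho_k\ge1-C_1^2\varrho^2\ge\eta_1$ for small $\varrho$. So the full step is taken.

If this applies for all large $k$, then $\|r_k\|$ at least halves at each step. Hence $K_k$ converges to some $K_*\in\Omega$, and

$$\|K_{k+1}-K_*\|\le\sum_{j>k}\frac{\|r_j\|}\sigma\le\frac{2C_1}\sigma\|r_k\|^2 .$$

Applying (18) at $K_k$ shows that $r(K_*)=0$. Applying it at $K_*$ then gives $\|r_k\|\le C\|K_k-K_*\|$. Thus $\|K_{k+1}-K_*\|\le C\|K_k-K_*\|^2$. □

**Theorem 4.1.** *Let Assumption 1.1 hold. In each of the following cases, Algorithm 2.1 stops at a solution of the QEAP or converges Q-quadratically to one.*

(a) *$r=r^\lambda$, the desired eigenvalues are distinct, the iterates have simple spectra, and their limit is a solution.*

(b) *$r=r^\lambda$ and $\|r^\lambda(K_0)\|<\frac12\min_{i\ne j}|\hat\lambda_i-\hat\lambda_j|$, with no restriction on $\|K_0\|$.*

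(c) *$r=r^\chi$ and the limit $A_{K_*}$ is nonderogatory.*

*Proof.* (a) The iterates eventually lie in a regular ball around $K_*$, so $\beta_k$ is bounded and $f_k\to0$. By (20) and the finiteness of $V$, we have $v_{\pi_k}=0$ for large $k$. That is, $r_k$ lies in the range of $J_k$. Lemma 1.2(b) bounds the nonzero singular values from below, and Lemma 4.1 applies.

(b) Since $\|r_k\|\le\|r_0\|$, the eigenvalue $\lambda_i(A_{K_k})$ stays in the closed disc of radius $\|r_0\|$ around $\hat\lambda_i$. These discs are disjoint, so all iterates and their limit have simple spectra.

If $\lambda_j=\bar\lambda_i$ at some iterate, then $\hat\lambda_j$ is within $2\|r_0\|$ of the conjugate of $\hat\lambda_i$. That conjugate is itself a desired eigenvalue, so the two coincide. Thus $\hat\lambda\in\mathcal L_{\pi_k}$, and $r_k$ lies in the range of $J_k$. By Lemma 1.2(b) and Theorem 3.1, $\|r_k\|\le\Lambda\omega_k\|g_k\|\to0$. Case (a) now applies.

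(c) Combine Theorem 3.2(a) with Lemmas 1.3, 3.4 and 4.1. □

The main theorem gives the rate of the safeguarded method.

**Theorem 4.2.** *Let Assumption 1.1 hold, and let $\hat\lambda$ be any self-conjugate list, with repetitions allowed. From every $K_0$, Algorithm 2.3 stops at a solution of the QEAP or converges Q-quadratically to one. Moreover, for every $\bar\omega$ there is $\bar k$ such that all runs with $\omega(K_0)\le\bar\omega$ satisfy*

$$\|r^\chi(K_k)\|\le2^{-2^{k-\bar k}}\qquad\text{for all }k\ge\bar k\text{ reached by the run}. \tag{21}$$

*Proof.* These runs stay in one compact ball $\Omega$, and Lemma 3.4 holds for them with common constants $\bar\beta$ and $c$. By Lemma 3.5, $\tau\ge\tau_*:=2^{-\bar\imath}\tau_0$ throughout, and only finitely many radii occur.

Take $C_1$ and $\varrho$ from Lemma 4.1 with $\sigma=\tau_*$. Decrease $\varrho$ so that $L\varrho\le\tau_*$, and so that $\varrho$ is at most the constant in (12) for each of these radii.

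Suppose that $0<\|r_k\|\le\varrho$. If a call is made, it returns an exact solution and the run stops. If no call is made, then $\|g_k\|\le L\varrho\le\tau$ forces $\sigma_\nu(J_k)>\tau_*$, and Lemma 4.1 applies. In both cases

$$C_1\|r_{k+1}\|\le(C_1\|r_k\|)^2,\qquad C_1\|r_k\|\le\tfrac12 . \tag{22}$$

In particular, the residual norm never again exceeds $\varrho$.

Suppose instead that $\|r_k\|>\varrho$ and no call is made. Then either $\|g_k\|>\tau_*$, or $\|g_k\|\ge\sigma_\nu(J_k)\|r_k\|>\tau_*\varrho$. As $\varrho\le1$, Lemma 3.4 gives $\Delta_k\ge c\tau_*^2\varrho^2$. Since $\sum_k\Delta_k\le f_0$, the number of iterations with $\|r_k\|>\varrho$ is at most

$$\bar k=\bar\imath+\Big\lceil\frac{\max_\Omega f}{c\tau_*^2\varrho^2}\Big\rceil .$$

Together with (22), this proves (21). In an infinite run, Lemma 4.1 applies at every $k\ge\bar k$ and gives the Q-quadratic rate. □

Controllability can be weakened to the necessary condition that a solution exists. This covers partial assignment problems in which uncontrollable modes are left in place.

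**Corollary 4.1.** *Suppose only that $B\ne0$ and that the QEAP has a solution. Let the orthonormal columns of $Q$ span the reachable subspace, and let $\chi_u$ be the characteristic polynomial of the uncontrollable part. Apply Algorithm 2.3 to the pair $(Q^TAQ,Q^T\hat B)$ with target $\hat\chi/\chi_u$, starting at $X_0=K_0Q$, and denote its iterates by $X_k$. Then, for every $K_0$, the gains*

$$K_k=K_0+(X_k-X_0)Q^T$$

*stop at a solution of the QEAP or converge Q-quadratically to one.*

*Proof.* The Kalman decomposition gives

$$\chi_K(s)=\chi_u(s)\det(sI-Q^TAQ-Q^T\hat BKQ).$$

So solvability implies that $\chi_u$ divides $\hat\chi$. The reduced pair is controllable, and the proof of Theorem 4.2 used neither the block form (2) nor the parity of $\nu$. Finally, $K_kQ=X_k$, and the map $X_k\mapsto K_k$ preserves distances. □

## 5. Examples

The first two examples show that Theorem 3.2(b) fails for Algorithm 2.1 with either residual. The third concerns the exponent in (17).

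**Example 5.1.** Take any controllable system with $n=2$, and the desired eigenvalues $\pm1\pm\mathrm i$. Let $K^\circ$ assign the eigenvalues $\pm1,\pm\mathrm i$. Nearby gains have eigenvalues

$$1+x,\qquad -1+y,\qquad \mathrm i+w,\qquad -\mathrm i+\bar w,$$

with small $x,y\in\mathbb R$ and $w\in\mathbb C$. Exactly two numberings are optimal at $K^\circ$. They match each eigenvalue with its neighboring target, either clockwise or counterclockwise. Both give

$$\tfrac12\|r^\lambda\|^2=2+\tfrac12(x^2+y^2)+|w|^2 .$$

Thus $K^\circ$ is a local minimizer with value $2$, although the minimum is $0$. Algorithm 2.1 stops there, and no sufficiently small correction decreases this objective. In contrast, Lemma 2.3 shows that every local minimizer of $\|r^\chi\|$ is a solution.

**Example 5.2.** Let $M=B=I_2$, $D=N=0$ and $W=I$, with the same desired eigenvalues. Then $\hat\chi=s^4+4$ and

$$\chi_K(s)=s^4-s^3\operatorname{tr}K_1-s^2\operatorname{tr}K_2+O(\|K\|^2).$$

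At $K=0$ only the constant coefficient of the residual is nonzero, and its derivative vanishes. So Algorithm 2.1 for $r^\chi$ stops at $K=0$, which is not a solution. Algorithm 2.3 leaves this point in its first iteration.

**Example 5.3.** Let $M=B=I_n$ and $D=N=0$. Put $G=\operatorname{diag}(1,\dots,n)$, and let $\Pi$ be the matrix of an $n$-cycle. Take $\hat\chi=s^n\prod_{j=1}^n(s-j)$, so that $m=n$. For small $t>0$, start from the gain with blocks $K_1=G+t\Pi$ and $K_2=-tG\Pi$. Then

$$\chi_K(s)=\det\big((sI-G)(sI-t\Pi)\big)=(s^n-t^n)\prod_{j=1}^n(s-j),$$

so $\|r^\chi\|=O(t^m)$, while $\omega$ stays bounded. Every solution has a singular block $K_2$, and $\sigma_n(tG\Pi)=t$. Hence every path to a solution has length at least $t$. Taking $\epsilon=t/2$ shows that the exponent $1/m$ in (17) cannot be increased in general.

## Conclusion

The convergence theory of [3] has been strengthened for controllable systems in the following respects.

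- Boundedness and convergence of the iterates are proved rather than assumed, for any number of inputs. For the eigenvalue residual this requires only that the iterates have simple spectra.
- With the coefficient residual and the safeguard, the limit is an exact solution for every initial gain and every self-conjugate desired spectrum. Convergence is finite or Q-quadratic.
- The safeguard is called finitely often and moves the gain by at most a prescribed $\epsilon$. The whole path obeys the bound (17).

The constant $\bar k$ is obtained by compactness and is not explicit. No claim is made about rounding errors or about the minimality of the computed gain. We do not know whether the safeguard can be omitted for almost every initial gain.
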